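# SHARP CONDITIONS ON THE WEIGHTS IN NEAREST NEIGHBOR REGRESSION WITH HEAVY-TAILED ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which arrays of real weights make the nearest neighbor regression estimator, centered at its conditional mean, tend to zero almost surely and uniformly on Euclidean $R^d$. Convergence is required for every design and all conditionally independent errors whose tails are dominated by a variable with a finite $r$th moment. For $r>2$ and $d\ge2$ we characterize these arrays completely. The criterion involves the largest weight, the smoothness of the weights as a function of the rank, and one Gaussian strong law. For all $r>1$ and $d\ge1$ we find the necessary and sufficient condition for convergence under every ordering and choice of signs of the weights. It follows that the logarithm in the consistency theorem of Mukerjee (1993) can be removed, and we obtain the best possible rates for his classes of weights.

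*Key words and phrases.* Nearest neighbor regression, heavy tails, strong uniform convergence, generic chaining.

## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be observations in $R^d\times R$ with regression function $m$. Order $X_1,\dots,X_n$ by Euclidean distance from $x$, giving precedence to the smaller index in a tie, and let $R_{n,x}(i)$ be the rank of $X_i$. The nearest neighbor estimator with real weights $c_n=(c_{1n},\dots,c_{nn})$ is
$$m_n(x)=\sum_{i=1}^n c_{R_{n,x}(i),n}\,Y_i. \tag{1.1}$$
Weight $1/k$ on each of the first $k$ ranks gives the $k$-NN estimator.

Devroye (1978) and Cheng (1984) studied strong uniform consistency when the errors have finite variance. Mukerjee (1993, Theorem 2.1) required only a moment of order $r>1$ and allowed any weights with
$$\max_i|c_{in}|\le 1/f(n),\qquad \sup_n\sum_i|c_{in}|<\infty. \tag{1.2}$$
He showed that the stochastic part of $m_n$ tends to zero uniformly a.s. if $f(n)/(n^{1/r}\log n)\to\infty$. For $f(n)\le n$ his rate is
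$$O\Big(n^{1/r}\log n/f(n)+\sqrt{\log n/f(n)}\Big). \tag{1.3}$$
Cheng (1995) sharpened the rates of the $k$-NN and kernel estimators for $1<r<2$. Later uniform results include Einmahl and Mason (2005) for kernels with $r>2$, and Jiang (2019) and Bettinger, Portier and Saumard (2025) for light-tailed errors; see also Biau and Devroye (2015). These works give sufficient conditions. We know of no characterization of the weights for which uniform convergence holds.

In Section 2 we state two such characterizations and prove their sufficiency parts. Theorem 2.1 treats an arbitrary given array when $r>2$ and $d\ge2$. Theorem 2.2 covers all $r>1$ and $d\ge1$, and gives the weakest condition that, like (1.2), depends only on the sizes of the weights. Under (1.2) it shows that $n^{1/r}=O(f(n))$ suffices for convergence, and it replaces (1.3) by a rate that is optimal for every $f$ with $1\le f(n)\le n$. In Section 3 we prove necessity. Section 4 lists the cases left open.

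## 2. Consistency and rates

We use the independent observations model of Brunk (1970). The design $\mathbf X=(X_1,X_2,\dots)$ is an arbitrary random sequence. Given $\mathbf X$, the errors $\xi_i=Y_i-m(X_i)$ are independent with mean zero, and
$$P(|\xi_i|>t\mid\mathbf X)\le P(\eta>t)\quad\text{for all } i,t,\qquad\text{where }\eta\ge0,\ E\eta^r<\infty. \tag{2.1}$$
We call this an *$r$-model*. The tail assumption (2.2) of Mukerjee (1993) implies (2.1).

Regard $R^n$ as a subspace of $\ell_2$, with norm $\|\cdot\|$, by appending zeros. Put $w_{n,x}=c_n\circ R_{n,x}$, and for $S\subset R^d$ let
$$\Delta_n(S)=\sup_{x\in S}\big|m_n(x)-E[m_n(x)\mid\mathbf X]\big|=\sup_{x\in S}|\langle w_{n,x},\xi\rangle|,\qquad \Delta_n=\Delta_n(R^d).$$
Remark 2.8(i) explains the conditional centering. An array $\{c_n\}$ is *$r$-convergent* if $\Delta_n\to0$ a.s. in every $r$-model on $R^d$. No normalization is imposed on the weights. A criterion for $r$-convergence, applied to $\{\theta_nc_n\}$, therefore identifies all sequences $\theta_n$ for which $\theta_n\Delta_n\to0$ a.s. in every $r$-model.

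Write $L=\log(en)$ and $s=r/(r-1)$. For $c\in R^n$, let $c_1^*\ge\dots\ge c_n^*$ be the ordered absolute values of the entries, and set
$$A(c)=n^{1/r}\max_{j\le n}\ c_j^*\Big(\frac{L}{\log(en/j)}\Big)^{1/s}. \tag{2.2}$$

Next divide the ranks into the blocks $I_b=\{i:(b-1)n/N<i\le bn/N\}$, $1\le b\le N$. Let $P_Nc$ be obtained from $c$ by averaging within each block. With $N_j=2^{2^j}$, set
$$\omega_j(c)=\|c-P_{N_j}c\|,\qquad B(c)=\|c\|+\sum_{j\ge0}2^{j/2}\omega_j(c). \tag{2.3}$$
If $N\le n$, the block sizes lie between $n/(2N)$ and $2n/N$. If $N\ge n$, then $P_Nc=c$. Hence $B$ is a norm, and for every set $I$ of ranks,
$$B(c)\le K\sqrt L\,\|c\|,\qquad \|c1_I\|\le\omega_j(c)+\|c\|\,(2N_j|I|/n)^{1/2}. \tag{2.4}$$
Here $K$ denotes a constant depending only on $r$ and $d$, whose value may change. Throughout, $g=(g_1,g_2,\dots)$ is an i.i.d. standard normal sequence.

**THEOREM 2.1.** *Let $r>2$. A real array $\{c_n\}$ is $r$-convergent if*

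(i) $\max_i|c_{in}|=O(n^{-1/r})$,

(ii) $B(c_n)\to0$, *and*

(iii) $\sum_{i=1}^nc_{in}g_i\to0$ *a.s.*

*If $d\ge2$, all three conditions are necessary. They remain necessary if only i.i.d. designs with i.i.d. errors independent of the design are considered.*

A *signed rearrangement* of a vector is obtained by permuting its entries and changing some of their signs.

**THEOREM 2.2.** *Let $r>1$ and $d\ge1$.*

(a) *For every real array and every $r$-model,*
$$\Delta_n=o\big(A(c_n)\big)+O\big(\sqrt L\,\|c_n\|\big)\quad a.s.,$$
*and the second term may be omitted if $r<2$. In particular, the array is $r$-convergent if*
$$A(c_n)=O(1)\quad\text{and}\quad L\|c_n\|^2\to0. \tag{2.5}$$

(b) *Suppose (2.5) fails. Let the design be i.i.d. with support $S$ and a density that is bounded away from zero on some ball. Then there are signed rearrangements of the $c_n$, and i.i.d. symmetric errors independent of the design with $E|\xi_1|^r<\infty$, for which $\Delta_n(S)$ does not tend to zero even in probability.*

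**COROLLARY 2.3.** *Let $r>1$, $1\le f(n)\le n$ and $\lambda_n=\log(en)/\log(en/f(n))$.*

(a) *An array with $\sup_n\sum_i|c_{in}|<\infty$ is $r$-convergent if $\max_i|c_{in}|=O(n^{-1/r})$. For $d\ge2$ the converse holds.*

(b) *Under (1.2), in every $r$-model,*
$$\Delta_n=o\Big(\frac{n^{1/r}\lambda_n^{1-1/r}}{f(n)}\Big)+O\Big(\sqrt{\frac{\log n}{f(n)}}\Big)\quad a.s. \tag{2.6}$$

(c) *Let $\theta_n>0$. Then $\theta_n\Delta_n\to0$ a.s. for all arrays obeying (1.2) and all $r$-models if and only if $\theta_nn^{1/r}\lambda_n^{1-1/r}=O(f(n))$ and $\theta_n^2\log n=o(f(n))$.*

To prove sufficiency we condition on the design and treat it as fixed. We use Bernstein's inequality in the following form. If the $Z_i$ are independent and centered, $|Z_i|\le b$ and $\sum EZ_i^2\le v^2$, then
$$P\Big(\Big|\sum Z_i\Big|>v\sqrt{2t}+bt\Big)\le2e^{-t}. \tag{2.7}$$
The first assertion of the next lemma plays the role of Mukerjee's Lemma 2.6.

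**LEMMA 2.4.** *As $x$ varies, $R_{n,x}$ takes at most $n^{2d+2}$ values. For $0<\varepsilon<1$, the space $R^d$ can be divided into at most $K\varepsilon^{-2d-2}$ classes such that two points of one class order at most $\varepsilon^2n^2$ pairs from $X_1,\dots,X_n$ differently.*

PROOF. For $i<i'$, we have $R_{n,x}(i)<R_{n,x}(i')$ exactly when
$$2\langle x,X_i-X_{i'}\rangle+\|X_{i'}\|^2-\|X_i\|^2\ge0.$$
As functions of the pair $(i,i')$, these expressions lie in a linear space of dimension at most $d+1$. The sets of pairs they define thus have VC dimension at most $V=d+1$ [Dudley (1978)]. Sauer's lemma bounds their number by $(\binom n2+1)^V\le n^{2d+2}$.

By Haussler (1995), a subfamily whose members differ pairwise on at least a fraction $\delta$ of the ground set has at most $e(V+1)(2e/\delta)^V$ members. Take a maximal such subfamily with $\delta=\varepsilon^2$, and assign each $x$ to a closest member. □

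The following inequality avoids truncation by placing a penalty in the exponent, a device familiar from self-normalized sums.

**LEMMA 2.5.** *Let $\zeta_1,\dots,\zeta_n$ be independent and centered with $E|\zeta_i|^r\le1$. For $0\ne w\in R^n$ and $D=2A(w)+\sqrt L\,\|w\|$,*
$$E\exp\Big\{\frac LD\langle w,\zeta\rangle-\frac Ln\sum_{i=1}^n|\zeta_i|^r\Big\}\le e^{KL}.$$

PROOF. Put $\rho=\min(r,2)$ and
$$y_i=Lw_i\zeta_i/D,\qquad p_i=L|\zeta_i|^r/n,\qquad u_i=L\big(n^{1/r}|w_i|/D\big)^s.$$
Then $|y_i|=u_i^{1/s}p_i^{1/r}\le u_i+p_i$. We claim that
$$e^{y_i-p_i}\le1+y_i+|y_i|^\rho+e^{u_i}|y_i|^r. \tag{2.8}$$
For $|y_i|\le1$ this follows from $e^y\le1+y+y^2$. For $|y_i|>1$ the left side is at most $e^{u_i}$, while $1+y_i+|y_i|^\rho\ge0$.

By (2.2), the $j$th largest $u_i$ is at most $\frac12\log(en/j)$. Also $E|y_i|^r\le u_i^{r-1}L/n$. Therefore
$$\sum_ie^{u_i}E|y_i|^r\le L\int_0^1(e/t)^{1/2}\log^{r-1}(e/t)\,dt\le KL.$$
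This bounds $\sum E|y_i|^\rho$ as well if $r\le2$. If $r>2$, then $\sum Ey_i^2\le L^2\|w\|^2/D^2\le L$. Take expectations in (2.8) and multiply over $i$. □

PROOF OF THEOREM 2.2(a). Fix $0<\varepsilon<1$ and choose $\tau$ with $E\eta^r1\{\eta>\tau\}\le\varepsilon^r$. Let $\xi_i''$ be $\xi_i1\{|\xi_i|>\tau\}$ minus its mean, and put $\xi_i'=\xi_i-\xi_i''$.

The variables $\zeta_i=\xi_i''/(2\varepsilon)$ satisfy $E|\zeta_i|^r\le1$. By quantile coupling, the $|\xi_i|$ are dominated by i.i.d. copies of $\eta$. The strong law and Minkowski's inequality then give $\limsup n^{-1}\sum_{i\le n}|\zeta_i|^r\le1$ a.s. Apply Lemma 2.5 and Markov's inequality to each of the vectors $\pm w_{n,x}$. By Lemma 2.4, outside an event of probability at most $2n^{-2}$,
$$\sup_x|\langle w_{n,x},\zeta\rangle|\le\big(2A(c_n)+\sqrt L\,\|c_n\|\big)\Big(K+\frac1n\sum_{i\le n}|\zeta_i|^r\Big).$$

The $\xi_i'$ are centered and bounded by $2\tau$, with variances at most $v_\tau^2=E\min(\eta,\tau)^2$. By (2.7) with $t=(2d+4)L$, outside an event of probability at most $2n^{-2}$,
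$$\sup_x|\langle w_{n,x},\xi'\rangle|\le Kv_\tau\sqrt L\,\|c_n\|+K\tau Ln^{-1/r}A(c_n).$$
Here we used $\max_i|c_{in}|\le n^{-1/r}A(c_n)$. By the Borel–Cantelli lemma, a.s. for all large $n$,
$$\Delta_n\le K\varepsilon A(c_n)+K(1+v_\tau)\sqrt L\,\|c_n\|.$$
If $r\ge2$, then $v_\tau^2\le E\eta^2$ for every $\varepsilon$. If $r<2$, summing the squares of the bounds on $c_j^*$ implied by (2.2) gives
$$L\|c_n\|^2\le K(L/n)^{2/r-1}A(c_n)^2=o\big(A(c_n)^2\big).$$
In either case, let $\varepsilon\to0$ along a sequence. □

For Theorem 2.1 a union bound over the rankings is too crude, and we chain over $n$ and $x$ together. We need three facts about Gaussian processes. The first is the majorizing measure theorem [Talagrand (2014), Theorem 2.4.1]. For the others, see Ledoux and Talagrand (1991).

**(G1)** Every finite $T\subset\ell_2$ has subsets $T_j$ with $|T_j|\le N_j$ such that
$$\max_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,T_j)\le KE\max_{t\in T}\langle t,g\rangle.$$

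**(G2)** If a countable centered Gaussian family is a.s. bounded, then the supremum of its absolute values is integrable.

**(G3)** If $T$ consists of $M$ unit vectors at mutual distances at least $a$, then $\max_{t\in T}\langle t,g\rangle$ has mean at least $a\sqrt{\log M}/K$ and variance at most $K$.

For $n\ge N\ge2$, define a linear contraction of $\ell_2$ by
$$\Lambda_{n,x}t=\big(P_N(t_1,\dots,t_n)\big)\circ R_{n,x}.$$
The next lemma bounds the entropy of these operators independently of the sample size.

**LEMMA 2.6.** *For all integers $\nu\ge1$ and $N\ge2$, the family $\{\Lambda_{n,x}:\nu\le n<2\nu,\ n\ge N,\ x\in R^d\}$ contains a $1/N$-net in operator norm with at most $N^K$ members.*

PROOF. Let $\varepsilon=2^{-8}N^{-5}$. Use Lemma 2.4 on the first $2\nu$ design points to obtain classes within which at most $\varepsilon^2\nu^2$ pairs are ordered differently. Cut $[\nu,2\nu)$ into intervals of length $\varepsilon\nu$. This divides the pairs $(n,x)$ into at most $N^K$ cells.

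Take $(n,x)$ and $(n',x')$ in one cell, with $n'\le n$, and use primes for objects belonging to the second pair. Let $k_b=\lfloor bn/N\rfloor$, $F_b=\{i\le n:R_{n,x}(i)\le k_b\}$ and $F_b^0=F_b\cap\{1,\dots,n'\}$.

An index in $F_b^0\setminus F_b'$ and an index in $F_b'\setminus F_b^0$ are ordered oppositely by $x$ and $x'$. So one of these two sets has at most $\varepsilon\nu$ elements. Their sizes differ by at most $\varepsilon\nu$, because both $|F_b^0|$ and $k_b'$ lie in $[k_b-(n-n'),k_b]$. Since also $|F_b\setminus F_b^0|\le\varepsilon\nu$, we get $|F_b\triangle F_b'|\le4\varepsilon\nu$. With $J_b=F_b\setminus F_{b-1}$, it follows that $|J_b\triangle J_b'|\le8\varepsilon\nu$. Moreover $|I_b\triangle I_b'|\le2\varepsilon\nu$.

Write $u(I)=1_I/|I|^{1/2}$. Then
$$\Lambda_{n,x}t=\sum_{b=1}^N\langle t,u(I_b)\rangle\,u(J_b),\qquad\|u(I)-u(I')\|\le2\big(|I\triangle I'|/|I|\big)^{1/2}.$$
Every block has at least $\nu/(2N)$ elements. Hence $\|\Lambda_{n,x}-\Lambda_{n',x'}\|\le16N\sqrt{\varepsilon N}=1/N$. □

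**LEMMA 2.7.** *Let $\mathcal N$ be a finite set of sample sizes, and put*
$$\delta=E\max_{n\in\mathcal N}|\langle c_n,g\rangle|+\max_{n\in\mathcal N}B(c_n).$$
*There are sets $W_j$ of at most $N_j^K$ finitely supported vectors such that, for all $n\in\mathcal N$ and $x\in R^d$, we have $w_{n,x}\in W_j$ whenever $N_j>n$, and*
$$\sum_{j\ge0}2^{j/2}\operatorname{dist}(w_{n,x},W_j)\le K\delta.$$

PROOF. Take $T_j$ from (G1) for $T=\{c_n:n\in\mathcal N\}$. For $t\in T_j$, let $\nu(t)$ be the least positive integer $\nu$ with $\sum_{i\le\nu}t_i^2\ge\|t\|^2/2$. Cover the range $\nu(t)\le n<2N_j^3\nu(t)$ by $3\cdot2^j+1$ ranges of the form $[\nu,2\nu)$, and take the nets of Lemma 2.6 for them, with $N=N_j$.

Let $W_j$ consist of $0$, all $w_{n,x}$ with $n<N_j$, and all $\Lambda t$ with $t\in T_j$ and $\Lambda$ in one of the nets for $t$. Then $|W_j|\le N_j^K$.

Suppose $n\ge N_j$. Let $t\in T_j$ be closest to $c_n$, and put
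$$a_j=\|c_n-t\|+\omega_j(c_n)+\|c_n\|/N_j.$$
If $\nu(t)\le n<2N_j^3\nu(t)$, choose $\Lambda$ in the net within $1/N_j$ of $\Lambda_{n,x}$. Then
$$\|w_{n,x}-\Lambda t\|\le\|w_{n,x}-\Lambda_{n,x}c_n\|+\|(\Lambda_{n,x}-\Lambda)c_n\|+\|\Lambda(c_n-t)\|\le a_j.$$

If $n<\nu(t)$, at least half of $\|t\|^2$ lies on coordinates beyond $n$, so $\|t\|\le\sqrt2\,\|c_n-t\|$. If $n\ge2N_j^3\nu(t)$, then (2.4) with $I=\{1,\dots,\nu(t)\}$ gives
$$\|t\|/\sqrt2\le\|t-c_n\|+\|c_n1_I\|\le a_j.$$
In both of these cases $\|w_{n,x}-0\|=\|c_n\|\le3a_j$. Finally, $\sum_j2^{j/2}a_j\le K\delta$ by (G1) and (2.3). □

PROOF OF SUFFICIENCY IN THEOREM 2.1. Let $\beta=1/4+1/(2r)$ and $\alpha=\beta-1/r$, so that $\beta<1/2$ and $\alpha>0$.

*Removing the large weights.* Let $c_n'$ retain the entries of $c_n$ that exceed $n^{-\beta}$ in absolute value. By (ii), there are at most $n^{2\beta}$ of them for large $n$. Hence (i) gives $A(c_n')=O(1)$. Apply (2.4) with the largest $j$ for which $N_j\le n^{1/2-\beta}$. Since $2^j\ge L/K$, we obtain
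$$\sqrt L\,\|c_n'\|\le KB(c_n)\to0.$$
So $\{c_n'\}$ is $r$-convergent by Theorem 2.2(a). It satisfies (ii) by (2.4), and (iii) by the Borel–Cantelli lemma. Subtracting it, we may assume that $|c_{in}|\le n^{-\beta}$ for all $i$ and $n$.

*Truncating the errors.* Let $\bar\xi_i$ be $\xi_i1\{|\xi_i|\le i^{1/r}\}$ minus its mean. By (2.1), a.s. only finitely many errors are truncated, and the means are $O(i^{1/r-1})$. Thus $\sum_{i\le n}|\xi_i-\bar\xi_i|=O(n^{1/r})$ a.s., and replacing $\xi$ by $\bar\xi$ changes $\Delta_n$ by $O(n^{-\alpha})$. We have $|\bar\xi_i|\le2i^{1/r}$ and $E\bar\xi_i^2\le\sigma^2=E\eta^2$.

*Chaining.* By (ii), (iii), (G2) and dominated convergence,
$$\delta(n_0)=E\sup_{n\ge n_0}|\langle c_n,g\rangle|+\sup_{n\ge n_0}B(c_n)\to0\qquad(n_0\to\infty).$$
Take $W_j$ from Lemma 2.7 for $\mathcal N=\{n_0,\dots,n_1\}$, where $n_0\ge2$. Clip the coordinates of its members so that they lie in
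$$Q_j=\big\{v:|v_i|\le\max(i,n_0,N_j^{1/2})^{-\beta}\text{ for all }i\big\}.$$
Let $j(n)$ be the least $j$ with $N_j>n$. For $j\le j(n)$ we have $N_j\le n^2$. So $w=w_{n,x}$ belongs to $Q_j$, and clipping has not increased its distance from $W_j$.

Let $\pi_jw$ be a closest point of the clipped set, and put $\pi_{-1}w=0$. Then $w$ is the sum of the increments $v=\pi_jw-\pi_{j-1}w$ over $0\le j\le j(n)$. At level $j$ there are at most $N_j^K$ possible increments, and each satisfies
$$|v_i\bar\xi_i|\le4\max(n_0,N_j^{1/4})^{-\alpha}\quad\text{for all }i.$$
Apply (2.7) with $t=u2^j$ to all of them. Outside an event of probability at most $\phi(u)=2\sum_jN_j^Ke^{-u2^j}$,
$$\max_{n\in\mathcal N}\sup_x|\langle w_{n,x},\bar\xi\rangle|\le K\sigma\sqrt u\,\delta(n_0)+4u\sum_{j\ge0}2^j\max(n_0,N_j^{1/4})^{-\alpha}.$$
Neither $\phi(u)$ nor the right side depends on $n_1$, and the right side tends to zero as $n_0\to\infty$. Hence $P(\limsup\Delta_n>0)\le\phi(u)$. Since $\phi(u)\to0$ as $u\to\infty$, the proof is complete. □

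PROOF OF COROLLARY 2.3. Let $C\ge1$ bound $\sum_i|c_{in}|$. The $j$th largest absolute weight is at most $\min\{1/f(n),C/j\}$, and $j\log^{1/s}(en/j)$ increases on $[1,n]$. Therefore
$$A(c_n)\le Cn^{1/r}\lambda_n^{1/s}/f(n),\qquad\|c_n\|^2\le C/f(n).$$
Theorem 2.2(a) now gives (b) and sufficiency in (c). Sufficiency in (a) is the case $f(n)=n^{1/r}$, after the weights are multiplied by a constant. The converse in (a) is Lemma 3.2 below. For necessity in (c), apply Theorem 2.2(b) to $\theta_n$ times the $k$-NN weights with $k=\lceil f(n)\rceil$; all signed rearrangements of these $k$-NN weights obey (1.2). □

**REMARKS 2.8.** (i) Mukerjee's theorem is stated with the centering $Em_n$, but the proof of his Lemma 2.7 controls the deviation from the conditional mean. For general weights the distinction matters. Let $X_i$ be uniform on $[0,1]$, let $Y_i=1\{X_i>1/2\}$, and put weight $1/k$ on the $k=\lfloor n^{1/3}\rfloor$ ranks following $n/2$. His hypotheses hold with $r=4$, yet $m_n(0)$ takes each of the values 0 and 1 with probability tending to $1/2$.

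His Theorem 2.8 on convergence to $m$ is unaffected, since its proof bounds the conditional bias. By Corollary 2.3(a), its growth condition can be weakened to $n^{1/r}=O(f(n))$.

(ii) The bound (2.6) is of smaller order than (1.3) whenever $f(n)=o(n^{2/r}\log n)$, and hence always when $r\le2$. If $f(n)\le n^{1-\varepsilon}$ for some $\varepsilon>0$, its first term is simply $o(n^{1/r}/f(n))$.

(iii) No condition in Theorem 2.1 follows from the other two. A single nonzero weight $1/L$ violates only (i). By the law of the iterated logarithm, the constant weights $(n\log\log n)^{-1/2}$ violate only (iii), and the weights $(-1)^i(nL)^{-1/2}$ violate only (ii). The constant weights $(nL)^{-1/2}$ satisfy all three. Thus the sizes of the weights alone cannot decide $r$-convergence.

(iv) Theorem 2.1 is false for $1<r\le2$. Take $\lceil n/L^2\rceil$ weights equal to $n^{-1/r}$ and the rest zero. Every signed rearrangement satisfies (i)–(iii), because $L\|c_n\|^2\to0$. But $A(c_n)\to\infty$, so Theorem 2.2(b) applies.

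(v) Both functionals have precedents. The normalization $n^{1/r}(\log n)^{1-1/r}$ occurs in strong laws for scalar sums with bounded weights; see Cuzick (1995) and Bai and Cheng (2000). A ratio of logarithms raised to the power $1-1/r$ occurs, for $r\ge2$, in the worst-case maximal inequalities of Basu and Kuchibhotla (2025) and Chang (2026). The latter's lower bounds use rare large values, as does our Lemma 3.3, but for freely chosen random vectors rather than vectors generated by distance rankings. The norm $B$ is an analogue of the Salem–Zygmund (1954) condition for random Fourier series.

## 3. Necessity of the conditions

In this section the design is i.i.d., and the errors are i.i.d. and independent of it. The first lemma combines error laws that depend on $n$ into a single law.

**LEMMA 3.1.** *Fix a design law, an array and a closed set $S$. Let $\kappa>0$ and let $a_n\ge0$ be unbounded. Suppose that for each large $n$ some symmetric error law with $r$th absolute moment 1 gives $P(\Delta_n(S)\ge a_n)\ge\kappa$. Then there is one symmetric error law with finite $r$th moment for which $\Delta_n(S)$ does not tend to zero in probability.*

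PROOF. Choose increasing $n_k$ with $a_{n_k}\ge2^k$, and independent error sequences $\xi^{(k)}$ with the corresponding laws. The series $\xi_i=\sum_k2^{-k}\xi_i^{(k)}$ converges in $L^r$. Given the design and $\xi^{(k)}$, select a ranking that attains $\Delta_{n_k}(S)$ for $\xi^{(k)}$. At that ranking the remaining terms of the series make a conditionally symmetric contribution. Hence $P(\Delta_{n_k}(S)\ge1)\ge\kappa/2$ for the errors $\xi$. □

**LEMMA 3.2.** *If $r>1$ and $d\ge2$, every $r$-convergent array satisfies $\max_i|c_{in}|=O(n^{-1/r})$.*

PROOF. Let the design be uniform on a circle, and measure angles from $X_i$. If $x$ lies on the circle at angle $\varphi\in(0,\pi)$, the design points closer to $x$ than $X_i$ are those in the arc $(0,2\varphi)$. So a.s. $X_i$ takes every rank as $x$ varies.

Let the errors be $\pm n^{1/r}$ with probability $1/(2n)$ each, and zero otherwise. With probability at least $1/e$ exactly one of the first $n$ is nonzero, and then $\Delta_n=n^{1/r}\max_i|c_{in}|$. Apply Lemma 3.1. □

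**LEMMA 3.3.** *Let the design be as in Theorem 2.2(b). There is $\kappa>0$ such that the following hold for all large $n$ and every $c\in R^n$.*

(a) *For some signed rearrangement of $c$ and some symmetric error law with $r$th absolute moment 1, $P(\Delta_n(S)\ge\kappa A(c))\ge\kappa$.*

(b) *For some signed rearrangement of $c$ and standard normal errors, $P(\Delta_n(S)\ge\kappa\sqrt L\,\|c\|)\ge\kappa$.*

PROOF. Constants here may depend on the design law, and all limits are uniform in $c$. After translating and rescaling, the density is bounded below on the ball of radius 4 about the origin. Let $e_1$ be the first coordinate vector, $G$ the ball of radius $1/2$ about $2e_1$, and $\gamma=P(X_1\in G)$. Put
$$M=\lfloor n^{1/(d+5)}\rfloor,\qquad x_l=(l/M)e_1,\qquad R_l=R_{n,x_l}\qquad(1\le l\le M).$$
We first show that, for $l<l'$,
$$P\big(X_1\in G,\ R_l(1)=R_{l'}(1)\big)\le\varepsilon_n:=K(M^d/n)^{1/2}. \tag{3.1}$$
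Note that $M^2\varepsilon_n=O(n^{-1/(2d+10)})$.

Given $X_1=z\in G$, let $D_l$ be the ball about $x_l$ of radius $\|z-x_l\|$. The radii decrease in $l$ and lie in $[1/2,5/2]$. The smallest first coordinate in $D_l$ is thus at least $1/M$ less than that in $D_{l'}$. So $D_l\setminus D_{l'}$ contains an open ball of diameter $1/M$, and $D_l\triangle D_{l'}$ has probability $p_0\ge M^{-d}/K$.

The difference $R_l(1)-R_{l'}(1)$ is a.s. the sum of the $n-1$ i.i.d. terms $(1_{D_l}-1_{D_{l'}})(X_i)$. Given that $J$ of them are nonzero, it vanishes with probability at most $(J+1)^{-1/2}$. Since $E(J+1)^{-1}\le1/(np_0)$, (3.1) follows.

Let $\tilde c$ be obtained from $c$ by a uniform random permutation and independent fair signs, independently of the data. By Fubini's theorem it suffices to prove both assertions for $\tilde c$.

(a) Let $j$ attain the maximum in (2.2), and put $q=\lfloor\log M/(2\log(en/j))\rfloor$. If $q=0$, then $A(c)\le Kn^{1/r}c_1^*$. In this case we place the largest weight first, use the errors of Lemma 3.2, and evaluate at the design point carrying the nonzero error.

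Suppose $q\ge1$. Put $p=q/(\gamma n)$, and let the errors be $\pm p^{-1/r}$ with probability $p/2$ each, and zero otherwise. The set $I_0=\{i\le n:X_i\in G,\ \xi_i\ne0\}$ has a binomial size with integer mean $q$. So $|I_0|\ge q$ with probability at least $1/2$.

For fixed $l,l'$ there are only $n$ pairs $(i,i')$ with $R_l(i)=R_{l'}(i')$. Together with (3.1), this shows that the ranks $R_l(i)$, $l\le M$, $i\in I_0$, are all distinct except with probability at most
$$M^2np^2+M^2np\,\varepsilon_n\to0.$$

Suppose both events occur, and let $I$ consist of the first $q$ members of $I_0$. Given the data, the $Mq$ weights $\tilde c_{R_l(i)}$, $i\in I$, form a randomly signed sample without replacement from $c$. Their law is within $(Mq)^2/n\to0$ in total variation of that of a sample with replacement. Under the latter, the $M$ events
$$\big\{\tilde c_{R_l(i)}\xi_i\ge c_j^*p^{-1/r}\text{ for all }i\in I\big\}$$
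are independent, each with probability at least $(j/(2n))^q\ge M^{-1/2}$. So one of them occurs with probability tending to 1.

Choose the first such $l$. Nothing so far depends on the signs of the errors outside $I$, so their contribution at $x_l$ is nonnegative with conditional probability at least $1/2$. Thus, with probability at least $1/4-o(1)$,
$$\Delta_n(S)\ge qc_j^*p^{-1/r}=(\gamma n)^{1/r}q^{1/s}c_j^*\ge A(c)/K.$$

(b) Assume $\|c\|=1$, and let $v_l(i)=\tilde c_{R_l(i)}1\{X_i\in G\}$. Then $\|v_l\|\le1$ and $E\|v_l\|^2=\gamma$, so $P(\|v_l\|^2\ge\gamma/2)\ge\gamma/2$. Consequently, with probability at least $\gamma/4$, at least $\gamma M/4$ of the $v_l$ have $\|v_l\|^2\ge\gamma/2$.

For $l\ne l'$, the terms of $\langle v_l,v_{l'}\rangle$ with $R_l(i)=R_{l'}(i)$ are nonnegative, and by (3.1) their expected sum is at most $\varepsilon_n$. The other terms have the form $\tilde c_a\tilde c_b$ with $a\ne b$, and each unordered pair occurs at most twice. Distinct pairs are orthogonal because of the random signs, and $E\tilde c_a^2\tilde c_b^2\le1/(n(n-1))$. Their sum therefore has second moment at most $2/(n-1)$. It follows that
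$$E\sum_{l\ne l'}|\langle v_l,v_{l'}\rangle|\le M^2\big(\varepsilon_n+\sqrt{2/(n-1)}\big)\to0.$$
So with probability at least $\gamma/5$, at least $\gamma M/4$ of the unit vectors $\tilde c\circ R_l$ are at mutual distances at least $\sqrt{\gamma/2}$. Now use (G3) and Chebyshev's inequality. □

PROOF OF THEOREM 2.2(b). If $L\|c_n\|^2\not\to0$, use Lemma 3.3(b). If $A(c_n)$ is unbounded, use Lemmas 3.3(a) and 3.1. □

For the necessity of (ii) the weights cannot be rearranged, so the design must supply the mixing. The next lemma shows that a small change of direction decorrelates any rapidly oscillating weight vector.

**LEMMA 3.4.** *Let $X_1,\dots,X_n$ be i.i.d. uniform on the unit disc. Let $R$ and $R'$ be the ranks of their projections on unit vectors $a$ and $a'$ making an angle $t$. Suppose $N\le n$ and $N^{-1/16}\le t\le1$. If $h,c\in R^n$ are unit vectors and $P_Nh=0$, then*
$$E|\langle h\circ R,c\circ R'\rangle|\le KN^{-1/32}.$$

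PROOF. Put $\varepsilon=N^{-1/16}$, so that $\sin t\ge\varepsilon/2$ and $n\ge\varepsilon^{-16}$. We may assume $\varepsilon\le1/100$. Write $U=\langle X,a\rangle$ and $V=\langle X,a'\rangle$. We divide the disc into caps, parallelograms and a remainder, and split $\sum_ih_{R(i)}c_{R'(i)}$ according to the location of $X_i$.

*The caps.* The set $C=\{|U|>1-\varepsilon^4\}$ lies within distance $2\varepsilon^2$ of $\{a,-a\}$. A chord $\{V=v\}$ that meets $C$ has length at least $2(\sin t-2\varepsilon^2)\ge\varepsilon/2$, of which at most $8\varepsilon^2$ lies in $C$. Hence $P(X\in C\mid V)\le16\varepsilon$. Conditioning on all the $V_i$ gives $E\sum_{X_i\in C}c_{R'(i)}^2\le16\varepsilon$. By the Cauchy–Schwarz inequality, the caps contribute at most $4\sqrt\varepsilon$ to the expectation.

*The remainder.* Cut the rest of the disc into strips by dividing the range of $U$ into equal intervals of length between $\varepsilon^6/2$ and $\varepsilon^6$. There are at most $4\varepsilon^{-6}$ strips, and strip $k$ has probability $p_k\ge\varepsilon^8/\pi$.

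Given $U=u$, the variable $V$ is uniform on the interval with endpoints $u\cos t\pm\sqrt{1-u^2}\,\sin t$. This interval has length at least $\varepsilon^3$, and its endpoints move by at most $2\varepsilon^4$ across a strip. Let $\Pi_k$ be the part of strip $k$ where $V$ lies in all of these intervals. It is a parallelogram, and $U$ and $V$ are independent given $X\in\Pi_k$.

The remaining part $F$ of the strips satisfies $P(X\in F\mid U)\le4\varepsilon$. So $Z=\sum_{X_i\in F}h_{R(i)}^2$ has $EZ\le4\varepsilon$, and $F$ contributes at most $2\sqrt\varepsilon$.

*The parallelograms.* Let $T$ be their contribution, and note that $|T|\le1$. Let $n_k$ and $q_k$ count the sample points in strip $k$ and in $\Pi_k$. Let $\Omega$ be the event that $q_k\ge np_k/2$ and $n_k\le2np_k$ for all $k$. By Chebyshev's inequality,
$$P(\Omega^c)\le K\varepsilon^{-14}/n\le K\varepsilon^2.$$

Condition on the region containing each point, on all the $V_i$, on the $U_i$ outside the parallelograms, and on the unordered $U$-values in each parallelogram. This fixes $R'$, $Z$, $\Omega$ and the set of $R$-ranks occupied by each $\Pi_k$. These ranks are assigned to the points of $\Pi_k$ uniformly at random, independently over $k$.

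For a uniform permutation $\sigma$ of $q\ge2$ elements, $\sum_iy_iz_{\sigma(i)}$ has mean $(\sum y_i)(\sum z_i)/q$ and variance at most $\|y\|^2\|z\|^2/(q-1)$ [Hoeffding (1951)]. On $\Omega$ the conditional variance of $T$ is therefore at most $K\varepsilon^8$. By the Cauchy–Schwarz inequality, its squared conditional mean is at most $\sum_kH_k^2/q_k$, where $H_k=\sum_{X_i\in\Pi_k}h_{R(i)}$.

The $R$-ranks in a strip are consecutive, and $h$ sums to zero on every block. The sum of $h_{R(i)}$ over a strip thus reduces to at most $4n/N$ of its terms. We obtain $H_k$ from it by subtracting at most $n_k$ terms belonging to $F$. So on $\Omega$,
$$\sum_k\frac{H_k^2}{q_k}\le\frac{8n}{N\min_kq_k}+8Z\le K\varepsilon^8+8Z.$$
Hence $ET^2\le K\varepsilon$. The three contributions total at most $K\sqrt\varepsilon=KN^{-1/32}$. □

**LEMMA 3.5.** *Let $d\ge2$, let the design be uniform on a two-dimensional unit disc, and let the errors be standard normal. For every $n$ and every weight vector $c\in R^n$, with probability at least $1/2$,*
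$$B(c)\le KE[\Delta_n\mid\mathbf X].$$

PROOF. Assume $\|c\|=1$. For $\theta\in[0,1]$, let $R_\theta$ rank the projections on the direction $(\cos\theta,\sin\theta)$ in the plane of the disc, and put $w_\theta=c\circ R_\theta$. Almost surely there are no ties except at finitely many $\theta$, which we discard. Each remaining $R_\theta$ equals $R_{n,x}$ for $x$ far enough away in the opposite direction. So (G1), applied to the finite set $\{w_\theta\}$, gives sets $T_j$ with $|T_j|\le N_j$ and
$$\sum_{j\ge0}2^{j/2}\int_0^1\operatorname{dist}(w_\theta,T_j)\,d\theta\le KE[\Delta_n\mid\mathbf X]. \tag{3.2}$$

Put $\delta_j=\omega_j(c)-N_j^{-1/64}$. Let $z_j$ be the Lebesgue measure of the pairs $(\theta,\theta')$ with $\|w_\theta-w_{\theta'}\|<\delta_j$. If $\delta_j\le0$, then $z_j=0$. Otherwise $N_j<n$, and the unit vector $h=(c-P_{N_j}c)/\omega_j(c)$ satisfies $P_{N_j}h=0$ and
$$\|w_\theta-w_{\theta'}\|\ge\langle h\circ R_\theta,w_\theta-w_{\theta'}\rangle=\omega_j(c)-\langle h\circ R_\theta,c\circ R_{\theta'}\rangle.$$
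Lemma 3.4 and Markov's inequality give $Ez_j\le2N_j^{-1/16}+KN_j^{-1/64}$. Hence there is a constant $j_0\ge9$ such that, with probability at least $1/2$, we have $z_j\le N_j^{-1/128}$ for all $j\ge j_0$.

On this event, for $j\ge j_0$, an open ball of radius $\delta_j/2$ contains $w_\theta$ only for a set of $\theta$ of measure at most $z_j^{1/2}\le N_j^{-1/256}$. Since $|T_{j-9}|\le N_j^{1/512}$, it follows that $\operatorname{dist}(w_\theta,T_{j-9})\ge\delta_j/2$ outside a set of measure $N_j^{-1/512}\le1/2$. By (3.2),
$$\sum_{j\ge j_0}2^{j/2}\delta_j\le KE[\Delta_n\mid\mathbf X].$$
Since $\omega_j(c)\le1$ and $\sum_j2^{j/2}N_j^{-1/64}<\infty$, this gives $B(c)\le K+KE[\Delta_n\mid\mathbf X]$. The additive constant can be absorbed, because $E[\Delta_n\mid\mathbf X]\ge E|g_1|$. □

PROOF OF NECESSITY IN THEOREM 2.1. Condition (i) is Lemma 3.2. For (ii), use the model of Lemma 3.5. If $\Delta_n\to0$ a.s., then (G2) and dominated convergence, applied given the design, show that $E[\Delta_n\mid\mathbf X]\to0$ a.s. Lemma 3.5 then forces $B(c_n)\to0$.

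For (iii), take $X_i\equiv0$ and $\xi=g$. Then $R_{n,x}(i)=i$ and $\Delta_n=|\sum_ic_{in}g_i|$. (Among fixed designs, $X_i=ie_1$ and $x=0$ give the same ranking without ties.) □

## 4. Concluding remarks

For $r>2$ and $d\ge2$, Theorem 2.1 determines the distribution-free a.s. rates of the stochastic part of every nearest neighbor estimator with fixed weights. For all $r>1$ and $d\ge1$, Theorem 2.2 does the same for the worst ordering and signs of any given weights.

Some cases are not settled here. When $r\le2$, we do not characterize every array in its given order. For $r<2$ and $d\ge2$, the necessary condition of Lemma 3.2 and the sufficient condition $A(c_n)=O(1)$ coincide if at most $n^{1-\varepsilon}$ weights are nonzero for some $\varepsilon>0$. In general they differ by a factor of at most $L^{1-1/r}$. Also, the proof that $B(c_n)\to0$ is necessary uses two dimensions and query points outside the support of the design. We do not claim this necessity for $d=1$, or for the supremum over the support alone.
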